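\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A distribution-free angle bound and the resolution limit\\
for joint and individual variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To separate the variation shared by several data blocks from the variation
specific to each, one must know how far noise has turned each score subspace.
Angle-Based Joint and Individual Variation Explained (AJIVE) measures this with
Wedin's bound, which is unobservable and can be too large by an unbounded factor.
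In this paper we replace it by a two-sided bound computed from the observed
singular values. The new bound has finite-sample coverage under every isotropic
noise law allowed by the AJIVE model. Under a mild condition on the noise
spectrum, it determines every principal angle with vanishing relative error, at
any aspect ratio and any condition number. It yields a rule for the joint rank
that is valid under arbitrary dependence between the noise matrices. We find the
resolution of this rule and prove that it is optimal, including the constant,
among methods based on the low-rank approximations. For Gaussian blocks with
vanishing perturbation angles it is optimal among all methods. For two blocks
with perturbation angles $\theta_1,\theta_2$, the critical angle $\phi$ between
the individual spaces satisfies $\sin^2(\phi/2)=\tan\theta_1\tan\theta_2$.
\end{abstract}

\section{Introduction}

When several kinds of measurement are taken on the same subjects, a basic
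question is which patterns of variation they share. Lock et al.~\cite{lock}
expressed this as a decomposition of each data block into joint, individual and
noise matrices. The AJIVE method of Feng, Jiang, Hannig and Marron~\cite{feng}
estimates the score subspace of each block by a truncated SVD, and calls a
direction joint when it is close to all the estimates. Closeness is calibrated by
Wedin's theorem~\cite{wedin}, which is Theorem~1 of~\cite{feng}, and Lemmas~2
and~3 there turn it into a threshold. The model is broad: each noise matrix is
isotropic with unknown spectrum, and the threshold does not need the blocks to be
independent.

This calibration leaves three problems. Wedin's bound involves the unobserved
noise, and its resampled version has no proven coverage. It is very conservative
for matrices far from square, as noted in~\cite{feng}. Finally, it does not tell
us how close the individual spaces can be before they become indistinguishable
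from joint structure.

We address all three within the same model. The main idea is to control the
position of the noise relative to the signal by one Kolmogorov--Smirnov type
statistic, whose law is the same for all isotropic noise. Given that statistic,
a deterministic argument expresses the perturbation angles through the observed
singular values, with an explicit error (Theorem~\ref{t:angle}). This gives a
confidence cone for each score subspace. Combining the cones gives an upper
confidence bound for the joint rank, which is exact above a resolution limit
$\gamma^*$ (Theorem~\ref{t:rank}). A coupling of the noise matrices shows that
$\gamma^*$ is sharp (Theorem~\ref{t:lower}).

Much is known about a single block. Cai and Zhang~\cite{cai} obtained
rate-optimal bounds for the left and right singular subspaces separately, and
Xia~\cite{xia} gave asymptotic confidence regions under Gaussian noise. For
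isotropic noise with a limiting spectrum, Benaych-Georges and
Nadakuditi~\cite{bgn} found the limiting angles; see~\cite{shmalo} for growing
rank. Our centering \eqref{e:that} is their formula evaluated on the observed
spectrum, an idea due to Nadakuditi~\cite{opt}. A related estimate for factor
models is in~\cite{bernstein}. These are limit theorems. The closest
finite-sample result is that of Song, Yang and Ma~\cite{song}, who prove
concentration of a reweighted form of the matrix in Theorem~\ref{t:angle} for
Gaussian noise. Their results allow larger ranks than ours. What is new in
Theorem~\ref{t:angle} is an observable finite-sample error bound, on the scale of
the angles themselves, for an arbitrary unknown noise spectrum. Our statistic is
a matrix version of the eigenvector spectral distribution studied in~\cite{bai}.

For several blocks, DIVAS~\cite{divas} seeks directions that satisfy bootstrapped
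angle bounds in each block, which anticipates our use of cones. Sergazinov, Taeb
and Gaynanova~\cite{serg} give a deterministic condition for recovering the joint
rank of two blocks. With perturbation angles of size $\tau$, their Gaussian bounds
verify it when $\sin^2(\phi/2)\gtrsim\tau$; the limit found here is $\tau^2$.
Yang and Ma~\cite{yang}, Li and Lyu~\cite{li} and Song et al.~\cite{song} give
estimation rates for a joint space of known rank, and Kim and Jung~\cite{kim}
give asymptotic tests for the rank. Weighted sums of projections appear
in~\cite{li}, and rescaling by estimated cosines in~\cite{kim}. These four papers
assume independent Gaussian blocks, where one can work below
$\tau^2$~\cite{song}. Our results determine what is possible without independence.

\subsection{Toy example}

Take two rank-one blocks with $n$ subjects, $d=n^2$ features, standard Gaussian
noise and signal singular value $\sqrt{3d}$. Let $\phi>0$ be the angle between
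the two score vectors, so that there is no joint variation. All singular values
of the noise are asymptotic to $\sqrt d$, and the top singular value of the data
to $2\sqrt d$. Wedin's bound therefore tends to $\sin 30^\circ$ in each block,
and the threshold based on it reports a joint component for every fixed
$\phi<60^\circ$.

By Corollary~\ref{c:gauss}, the true perturbation angles are asymptotic to
$2/(3\sqrt n)$. The rule proposed here, which does not know that the noise is
Gaussian, finds the correct joint rank once $\phi$ exceeds $4/(3\sqrt n)$ by a
fixed factor greater than one. If $\phi$ falls short of this value by such a
factor, no method succeeds under all forms of dependence between the blocks.

Section~\ref{s:method} gives the model, the angle bound and the segmentation
rule. Section~\ref{s:minimax} treats optimality. All proofs are in
Appendix~\ref{s:proofs}.

\section{Proposed method}\label{s:method}

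\subsection{Population model}

We observe $X_k=A_k+E_k$ of size $d_k\times n$ for $k\in\{1,\ldots,K\}$, where
$K\ge2$. The signal $A_k$ is deterministic, with known rank
$1\le r_k<p_k=d_k\wedge n$. Let $P_k$ be the projection onto $\row(A_k)$, and
$P_J$ the projection onto the joint space $J=\bigcap_k\row(A_k)$, whose dimension
is $r_J$. Each $E_k$ is \emph{isotropic}: its law is unchanged by multiplication
on either side by a fixed orthogonal matrix. The joint law of $E_1,\ldots,E_K$ is
otherwise arbitrary. As in~\cite{yang}, the separation of the individual spaces
is measured by
\[
\gamma=1-\frac1K\max\Big\{1,\Big\|\sum_{k=1}^K(P_k-P_J)\Big\|\Big\},
\]
where $\|\cdot\|$ is the operator norm. The maximum matters only if all
individual spaces are zero. For $K=2$ we have $\gamma=\sin^2(\phi/2)$, with
$\phi$ the smallest angle between the individual spaces.

When discussing one block we drop the index $k$. Let $\lambda$ be the $r$th
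singular value of $A$. Let $x_1\ge\cdots\ge x_n$ be the eigenvalues of
$N=E^\top E$, and $z_1\ge\cdots\ge z_n$ those of $X^\top X$, with orthonormal
eigenvectors $\tilde v_j$. Put $\tilde V=[\tilde v_1,\ldots,\tilde v_r]$ and
$\tilde A=X\tilde V\tilde V^\top$. The \emph{perturbation angle} $\theta$ is the
largest principal angle between $\row(A)$ and $\row(\tilde A)$. We use two
conditions, in which $\var$ is the empirical variance and $c_0>0$ is fixed:
\begin{align}
&\lambda^2\ge L:=\max\{x_1-x_p,\;px_1/d\},\tag{S}\\
&\var(x_1,\ldots,x_p)\ge c_0(x_1-x_p)^2.\tag{R}
\end{align}
Note that $x_1-x_n\le L\le x_1$, with $L=x_1$ if $d\le n$. Thus (S) is implied by
the identifiability assumption $\lambda>\|E\|$ of~\cite{feng}. Condition (R) is
needed only for sharpness, and not for coverage.

In asymptotic statements $K$ and the ranks are fixed and $\min_kp_k\to\infty$,
with no restriction on the ratios $d_k/n$. There the error level $\alpha$ tends
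to zero with $\ln(1/\alpha)=o(\min_kp_k)$.

\subsection{Step 1: Accuracy of the signal space extraction}

\paragraph{A pivotal statistic}
Let $U$ and $V$ be orthonormal bases of the column and row spaces of $A$. Take an
SVD $E=\sum_{l\le p}\sqrt{x_l}\,e_lf_l^\top$, choosing signs and resolving ties
uniformly at random. Define
\[
\xi_l=\begin{bmatrix}\sqrt d\,U^\top e_l\\ \sqrt n\,V^\top f_l\end{bmatrix},
\qquad
D=\max\Big\{\max_{m\le p}\frac1p\Big\|\sum_{l\le m}(\xi_l\xi_l^\top-I)\Big\|,\
\frac{\|\xi_1\|}{\sqrt p},\ \frac{\|\xi_p\|}{\sqrt p}\Big\}.
\]

\begin{lemma}\label{l:pivot}
For isotropic $E$, the law of $D$ depends only on $(d,n,r)$. There is a universal
constant $C$ such that its $(1-\alpha)$-quantile is at most
$C\sqrt{\{r+\ln(2/\alpha)\}/p}$ whenever $r+\ln(2/\alpha)\le p/C$.
\end{lemma}

The quantile can therefore be simulated with no knowledge of the noise law.

\paragraph{The angle bound}
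Suppose for now that we have numbers $0\le x_-\le x_n$ and $x_+\ge x_1$. Let
$\hat x_l$ be the point of $[x_-,x_+]$ nearest to $z_l$. For a function $\varphi$
on this interval write
\[
\av\varphi=\frac1n\sum_{l=1}^n\varphi(\hat x_l),\qquad
[\varphi]=\frac1d\sum_{l=1}^n\hat x_l\,\varphi(\hat x_l).
\]
For each $j$ with $\Delta_j=z_j-x_+>0$, set
\[
\rho_j(x)=\frac{\Delta_j}{z_j-x},\qquad
\omega_j=\frac{x_+-x_-}{\Delta_j}+\sqrt{\frac{p\,x_+}{d\,\Delta_j}},
\]
and define $\hat\theta_j\in[0,\pi/2)$ by
\begin{equation}\label{e:that}
\tan^2\hat\theta_j=\frac{\av{\rho_j^2}-\av{\rho_j}^2}{\av{\rho_j}^2}
+\frac{[\rho_j^2]}{\av{\rho_j}(\Delta_j+[\rho_j])}.
\end{equation}

\begin{theorem}[Two-sided angle bound]\label{t:angle}
Suppose that $D\le\delta$ and $z_m>x_+$. Put $\eps=\delta+r/p$ and
$\kappa=1+\omega_m$. If $4\kappa^4\eps\le1$, then for all $i,j\le m$,
\[
\big|\tilde v_i^\top(I-P)\tilde v_j-\mathbf 1_{i=j}\sin^2\hat\theta_j\big|
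\le12\,\kappa^6\eps\,\omega_i\omega_j .
\]
\end{theorem}

Like Wedin's theorem, this statement is deterministic. It requires no separation
between the signal singular values and no bound on their ratio. It also covers
under-specified rank, since $m<r$ is allowed. The next lemma supplies $x_-$ and
$x_+$ from the data.

\begin{lemma}\label{l:enclose}
Suppose that $D\le\delta<1/8$ and that (S) holds. Let
$\hat L=\max\{z_{r+1}-z_p,\ pz_{r+1}/d\}$. Then
\begin{equation}\label{e:xpm}
x_+=z_{r+1}+\frac{7\delta\hat L}{1-8\delta},\qquad
x_-=\max\Big\{0,\ z_n-\frac{7\delta\hat L}{1-8\delta}\Big\}
\end{equation}
satisfy $x_-\le x_n$ and $x_+\ge x_1$.
\end{lemma}

From now on we use \eqref{e:xpm} and $m=r$.

\paragraph{Evaluation of the bound}
Under (R), the error in Theorem~\ref{t:angle} is small relative to the angles,
however small these are.

\begin{corollary}[Relative accuracy]\label{c:rel}
There is a constant $C_1$, depending only on $c_0$, with the following property.
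If $D\le\delta$, (S) and (R) hold, and $r\eps\le1/C_1$, then $z_r>x_+$,
$\kappa\le C_1$ and $\omega_j\le C_1\sin\hat\theta_j$ for $j\le r$. Moreover, if
$\theta_{(j)}$ are the ordered principal angles between $\row(A)$ and
$\row(\tilde A)$, and $\hat\theta_{(j)}$ are the ordered $\hat\theta_j$, then
\[
|\sin^2\theta_{(j)}-\sin^2\hat\theta_{(j)}|
\le C_1r\eps\,\sin^2\hat\theta_{(j)},\qquad j\le r.
\]
\end{corollary}

At a fixed confidence level, the relative error is thus $O(r^{3/2}p^{-1/2})$.

\begin{corollary}[Gaussian noise]\label{c:gauss}
If $E$ has iid standard normal entries, then (R) holds with a universal $c_0$ and
probability tending to one. If also
\begin{equation}\label{e:tau}
\tau:=\sqrt{n(\lambda^2+d)}\,/\lambda^2\to0,
\end{equation}
then (S) holds with probability tending to one, and $\tan\theta/\tau\to1$ in
probability.
\end{corollary}

For comparison, Wedin's bound is at least $(x_n/z_r)^{1/2}\wedge1$. For Gaussian
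noise with $d/n\to\infty$ and $\lambda^2\ge2d$, this exceeds $\sin\theta$ by a
factor of order $\sqrt{d/n}$.

\paragraph{Confidence cone}
Define
\[
\chi_j=\cos^2\hat\theta_j-12r\kappa^6\eps\,\omega_j^2,\qquad
Q=\sum_{j=1}^r\chi_j^{-1}\,\tilde v_j\tilde v_j^\top .
\]
If any of the observable conditions $\delta<1/8$, $z_r>x_+$, $4\kappa^4\eps\le1$
and $\min_j\chi_j>0$ fails, set $Q=I$ and all $\chi_j=0$ instead.

\begin{corollary}[Finite-sample coverage]\label{c:cone}
If $D\le\delta$ and (S) holds, then $\cos^2\theta\ge\min_j\chi_j$ and
\[
\row(A)\subseteq\{v\in\mathbb R^n:\ v^\top Qv\ge\|v\|^2\}.
\]
\end{corollary}

If $\delta$ is the $(1-\alpha)$-quantile of $D$, both conclusions therefore hold
with probability at least $1-\alpha$ throughout the model of~\cite{feng}.

\subsection{Step 2: Score space segmentation}

\paragraph{The rule}
Compute $Q_k$ in each block, taking for $\delta$ the $(1-\alpha/K)$-quantile of
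the corresponding $D$. A joint direction lies in every cone, and hence satisfies
every convex combination of their inequalities. We therefore set
\begin{equation}\label{e:rule}
\hat r_J=\min_w\ \#\Big\{\text{eigenvalues of }\sum_{k=1}^Kw_kQ_k
\text{ that are at least }1\Big\},
\end{equation}
where $w$ ranges over probability vectors. This refines Lemma~3 of~\cite{feng}.
Indeed, if $\underline\chi_k=\min_j\chi_{k,j}$, then
$\underline\chi_kQ_k\preceq\tilde V_k\tilde V_k^\top$. Taking
$w_k\propto\underline\chi_k$ shows that $\hat r_J$ is at most the number of
eigenvalues of $\sum_k\tilde V_k\tilde V_k^\top$ that reach
$\sum_k\underline\chi_k$. That number is what their lemma gives when supplied
with our angle bounds.

\paragraph{The resolution limit}
Let $\tau=(\tau_1,\ldots,\tau_K)$ have positive entries. Call unit vectors
$v_1,\ldots,v_K$ in a Euclidean space \emph{$\tau$-confusable} if some vector $c$
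with $\|c\|\le1$ satisfies
\begin{equation}\label{e:conf}
v_k^\top c+\tau_k\sqrt{1-\|c\|^2}\ge1\quad\text{for all }k.
\end{equation}
Define
\[
\gamma^*(\tau)=\max\Big\{1-\frac1K\Big\|\sum_kv_kv_k^\top\Big\|:\
v_1,\ldots,v_K\text{ are $\tau$-confusable}\Big\}.
\]
The maximum is attained, since it suffices to work in $\mathbb R^{K+1}$. It is
nondecreasing in each $\tau_k$, and hence positive by part (ii) below.

\begin{lemma}\label{l:gamma}
(i) For two blocks, $\gamma^*(\tau_1,\tau_2)=(\tau_1\tau_2)\wedge(1/2)$.
(ii) For any $K$, $\gamma^*(t,\ldots,t)=t^2\wedge(1-1/K)$.
\end{lemma}

A deterministic sequence of vectors $\tau$ is called \emph{balanced} if
$\max_k\tau_k$ and $\max_k\tau_k/\min_k\tau_k$ are bounded.

\begin{theorem}[Joint rank]\label{t:rank}
The following hold under any dependence between the blocks.
\begin{itemize}
\item[(i)] For all dimensions,
$\Pr\{\hat r_J<r_J\text{ and (S) holds in every block}\}\le\alpha$.
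\item[(ii)] Suppose that (S) and (R) hold in every block with probability tending
to one, and that $\tan\theta_k\le\{1+o_P(1)\}\tau_k$ for a balanced $\tau$. If
$\gamma>\gamma^*\{(1+\eta)\tau\}$ for a fixed $\eta>0$, then
$\Pr(\hat r_J=r_J)\to1$.
\end{itemize}
\end{theorem}

The rule uses neither $\tau$ nor $\gamma$. Part (i) remains true if the minimum
in \eqref{e:rule} is taken over a grid.

\section{Minimax perspective}\label{s:minimax}

Call an estimator of $r_J$ \emph{low-rank based} if it uses the data only through
the $\tilde A_k$ and all the singular values of the $X_k$; it may be randomized.
This class contains \eqref{e:rule}. It also contains Step~2 of AJIVE, with both
of its resampled bounds.

\begin{theorem}[Sharpness of $\gamma^*$]\label{t:lower}
Let $\tau$ be balanced and fix $\eta\in(0,1)$. Let $\mathcal M$ be the class of
models with rank-one signals, $\gamma\ge\gamma^*\{(1-\eta)\tau\}$, and signal
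strengths and marginal noise laws as specified below. Then
\[
\inf_{\hat r}\ \sup_{\mathcal M}\ \Pr(\hat r\ne r_J)\ge\tfrac12-o(1)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] Each $E_k$ has a given isotropic law and each $\|A_k\|$ a given value,
such that $\tan\theta_k/\tau_k\to1$ in probability. The infimum is over low-rank
based estimators.
\item[(b)] Each $E_k$ has iid standard normal entries, $\|A_k\|\ge\lambda_k$, and
$\tau_k=\sqrt{n(\lambda_k^2+d_k)}/\lambda_k^2\to0$. The infimum is over all
estimators.
\end{itemize}
\end{theorem}

Consider Gaussian blocks of bounded rank whose nonzero signal singular values are
at least $\lambda_k$, with $\tau$ as in (b). Corollary~\ref{c:gauss} and
Theorem~\ref{t:rank} apply to every sequence of such models. Together with
Theorem~\ref{t:lower}, they show that the minimax error for the joint rank passes
from at least $1/2-o(1)$ to $o(1)$ between $\gamma^*\{(1-\eta)\tau\}$ and
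$\gamma^*\{(1+\eta)\tau\}$. For two blocks the critical angle is
\[
\phi^*\sim\frac{2\sqrt n\,\{(\lambda_1^2+d_1)(\lambda_2^2+d_2)\}^{1/4}}
{\lambda_1\lambda_2}.
\]
Since \eqref{e:rule} attains this limit, knowing the marginal noise laws does not
improve it. By Lemma~\ref{l:gamma}(ii), neither does adding blocks of the same
quality.

The scope of these results is as follows. The least favorable dependence in
Theorem~\ref{t:lower} varies with the signals, and the lower bound does not apply
to independent blocks. Outside case (b) we prove optimality only among low-rank
based estimators. The block ranks are taken as known. The constants in
Theorem~\ref{t:angle} and Lemma~\ref{l:enclose} have not been optimized, so the
cones are valid in all dimensions but informative only for large $p$.

\appendix
\section{Proofs}\label{s:proofs}

If $D\le\delta$ and $\varphi_1\ge\cdots\ge\varphi_p\ge0$, summation by parts gives
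\begin{equation}\label{e:abel}
\Big\|\sum_{l\le p}\varphi_l(\xi_l\xi_l^\top-I)\Big\|\le p\delta\varphi_1 .
\end{equation}
Taking $\varphi_l=\sqrt{x_l}$ and $\varphi_l=x_l$, and reading off blocks, we get
\begin{equation}\label{e:basic}
\|U^\top EV\|\le\delta\sqrt L,\qquad \|U^\top E\|^2\le(1+\delta)L .
\end{equation}
Since $A$ has rank $r$, Weyl's inequalities give $x_{l+r}\le z_l$ and
$z_{l+r}\le x_l$. Hence, for nondecreasing $\varphi$ on $[x_-,x_+]$,
\begin{equation}\label{e:weyl}
\Big|\sum_{l\le n}\varphi(x_l)-\sum_{l\le n}\varphi(\hat x_l)\Big|
\le r\{\varphi(x_+)-\varphi(x_-)\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:pivot}]
By isotropy, $(e_l)$ and $(f_l)$ are independent uniformly distributed frames. So
$(\xi_l)_{l\le p}$ has the law of $(\Sigma^{-1/2}g_l)_{l\le p}$. Here $G_1$ and
$G_2$ are independent standard Gaussian matrices of sizes $d\times r$ and
$n\times r$, the vector $g_l$ stacks their $l$th rows, and
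$\Sigma=\diag(G_1^\top G_1/d,\,G_2^\top G_2/n)$. This proves the first claim.

For a unit vector $u$ and $t\le1/4$, the chi-square moment generating function
and Doob's inequality give
\[
\Pr\Big[\max_{m\le p}\Big|\sum_{l\le m}\{(u^\top g_l)^2-1\}\Big|>pt\Big]
\le2e^{-pt^2/8}.
\]
Use a $1/4$-net of the sphere, and argue in the same way for the two blocks of
$\Sigma$. Outside an event of probability $6\cdot9^{2r}e^{-pt^2/8}$, we obtain
$\max_m\|\sum_{l\le m}(g_lg_l^\top-I)\|\le2pt$ and $\|\Sigma-I\|\le2t$. Then
\[
\sum_{l\le m}(\xi_l\xi_l^\top-I)
=\Sigma^{-1/2}\Big\{\sum_{l\le m}(g_lg_l^\top-I)+m(I-\Sigma)\Big\}\Sigma^{-1/2}
\]
has norm at most $8pt$. Take $t$ to be a large multiple of
$\sqrt{\{r+\ln(2/\alpha)\}/p}$. The chi-square tail bound also gives
$\|g_1\|\vee\|g_p\|\le t\sqrt p$ with probability at least $1-\alpha/2$, and the
second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:angle}]
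Write $\pm t$ for a term of norm at most $t$, and put $q=px_+/d$. For nonnegative
nondecreasing $\varphi$, \eqref{e:abel} and \eqref{e:weyl} give
\begin{equation}\label{e:forms}
\begin{aligned}
V^\top\varphi(N)V&=\av\varphi I\pm\eps\{\varphi(x_+)-\varphi(x_-)\},\\
U^\top E\varphi(N)V&=\pm\,\eps\sqrt q\,\varphi(x_+),\\
U^\top E\varphi(N)E^\top U&=[\varphi]I\pm\eps q\,\varphi(x_+).
\end{aligned}
\end{equation}
The three lines use the weights $\varphi(x_l)-\varphi(x_-)$,
$\sqrt{x_l}\varphi(x_l)$ and $x_l\varphi(x_l)$. Indices $l>p$ contribute nothing,
because for them $x_l=\hat x_l=x_-=0$. For the same reason
$[\varphi]\le q\varphi(x_+)$.

Let $\psi_j=\rho_j-\rho_j(x_-)$, $\ell_j=\psi_j(x_+)$ and $h_j=\sqrt{q/\Delta_j}$.
On $[x_-,x_+]$ the function $\rho_j$ is increasing with values in $[1/\kappa,1]$.
Also $\ell_j+h_j\le\omega_j\le\kappa-1$. Define $a_j,b_j\in\mathbb R^r$ by
\[
A\tilde v_j=\sqrt{\Delta_j}\,Ua_j,\qquad A^\top X\tilde v_j=\Delta_jVb_j,
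\]
and let $B=\max_{j\le m}(\|a_j\|\vee\|b_j\|)$. The eigenvalue equation reads
$(z_jI-N)\tilde v_j=A^\top X\tilde v_j+E^\top A\tilde v_j$, that is,
\begin{equation}\label{e:rep}
\tilde v_j=\rho_j(N)\big(Vb_j+\Delta_j^{-1/2}E^\top Ua_j\big).
\end{equation}
Fix $i\le j\le m$. We derive three linear relations in $a_i^\top a_j$ and
$b_i^\top b_j$, and then eliminate these unknowns.

\emph{First relation.} Put
$g=[\rho_i\rho_j]/\sqrt{\Delta_i\Delta_j}\in[0,h_ih_j]$. Orthonormality of the
$\tilde v_j$, with \eqref{e:rep} and \eqref{e:forms}, gives
\begin{equation}\label{e:r1}
\mathbf 1_{i=j}=\av{\rho_i\rho_j}\,b_i^\top b_j+g\,a_i^\top a_j+R_1,\qquad
|R_1|\le\eps B^2(1+h_i)(1+h_j)\le\eps B^2\kappa^2 .
\end{equation}

\emph{Second relation.} Evaluating $\tilde v_i^\top A^\top X\tilde v_j$ in two
ways gives
\[
a_i^\top\big(a_j+\Delta_j^{-1/2}U^\top E\tilde v_j\big)
=\sqrt{\Delta_j/\Delta_i}\;b_j^\top V^\top\tilde v_i .
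\]
By \eqref{e:rep} and \eqref{e:forms},
\[
\Delta_j^{-1/2}U^\top E\tilde v_j=\Delta_j^{-1}[\rho_j]\,a_j\pm\eps B(h_j+h_j^2),
\qquad V^\top\tilde v_i=\av{\rho_i}b_i\pm\eps B\omega_i .
\]
Since $\Delta_j\le\Delta_i$ and $h_j+h_j^2+\omega_i\le\kappa^2$, it follows that
\begin{equation}\label{e:r2}
a_i^\top a_j=\beta\,b_i^\top b_j+R_2,\qquad
\beta=\frac{\sqrt{\Delta_j/\Delta_i}\,\av{\rho_i}}{1+[\rho_j]/\Delta_j}\in[0,1],
\qquad|R_2|\le\eps B^2\kappa^2 .
\end{equation}

\emph{Third relation.} Let
$t_j=\psi_j(N)Vb_j+\Delta_j^{-1/2}\rho_j(N)E^\top Ua_j$. It differs from
$\tilde v_j$ by an element of $\row(A)$, so
\[
G_{ij}:=\tilde v_i^\top(I-P)\tilde v_j
=t_i^\top t_j-(V^\top t_i)^\top V^\top t_j .
\]
By \eqref{e:forms},
\[
t_i^\top t_j=\av{\psi_i\psi_j}\,b_i^\top b_j+g\,a_i^\top a_j
\pm\eps B^2\omega_i\omega_j,\qquad
V^\top t_j=\av{\psi_j}b_j\pm\eps B\omega_j .
\]
Put $\nu=\av{\rho_i\rho_j}-\av{\rho_i}\av{\rho_j}
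=\av{\psi_i\psi_j}-\av{\psi_i}\av{\psi_j}$. This is a covariance of two
increasing functions, so $0\le\nu\le\ell_i\ell_j$. Using
$\av{\psi_j}\le\omega_j$ and $\eps\le1$, we get
\begin{equation}\label{e:r3}
G_{ij}=\nu\,b_i^\top b_j+g\,a_i^\top a_j+R_3,\qquad
|R_3|\le4\eps B^2\omega_i\omega_j .
\end{equation}

\emph{Elimination.} For $i=j$, \eqref{e:r1} gives
$\|b_j\|^2\le\kappa^2+\eps B^2\kappa^4$, and \eqref{e:r2} gives
$\|a_j\|^2\le\|b_j\|^2+\eps B^2\kappa^2$. Thus
$B^2\le\kappa^2+2\eps\kappa^4B^2$, and so $B^2\le2\kappa^2$. Now set
$T=\nu+g\beta\in[0,\omega_i\omega_j]$ and
$H=\av{\rho_i}\av{\rho_j}+T\ge\kappa^{-2}$. Substituting \eqref{e:r2} into
\eqref{e:r1} and \eqref{e:r3}, and eliminating $b_i^\top b_j$, gives
\[
G_{ij}-\frac TH\,\mathbf 1_{i=j}=-\frac TH R_1+\Big(1-\frac TH\Big)gR_2+R_3 .
\]
The right side has absolute value at most
$\eps B^2(\kappa^4+\kappa^2+4)\omega_i\omega_j\le12\kappa^6\eps\omega_i\omega_j$.
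Finally, for $i=j$, \eqref{e:that} says that
$\tan^2\hat\theta_j=T/\av{\rho_j}^2$, so $T/H=\sin^2\hat\theta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:enclose}]
We may assume $L>0$, since otherwise $E=0$. From $D\le\delta$ we have
$\|Pf_1\|\le\delta$, $\|Pf_p\|\le\delta$ and $\|U^\top Ef_1\|\le\delta\sqrt L$.

Consider a unit vector $u=v+tf_1$ with $v\in\row(A)$. Both $|t|$ and $\|v\|$ are
at most $(1-\delta^2)^{-1/2}\le1.01$, and $\|v\|\le\|Pu\|+1.01\delta$. By
\eqref{e:basic}, $\|U^\top Eu\|\le2.02\delta\sqrt L$. Since $(x_1I-N)f_1=0$,
\[
\|Eu\|^2=x_1-v^\top(x_1I-N)v\ge x_1-L(\|Pu\|^2+2.2\delta).
\]
Put $y=\|Au\|/\sqrt L$. By (S), $\|Pu\|\le y\wedge1$. Therefore
\[
\|Xu\|^2\ge x_1+L\{y^2-4.04\delta y-(y\wedge1)^2-2.2\delta\}\ge x_1-7\delta L,
\]
because the expression in braces is smallest at $y=1$. These $u$ form the unit
sphere of an $(r+1)$-dimensional space, so $z_{r+1}\ge x_1-7\delta L$.

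If $d<n$, then $z_n=x_n=0$. If $d\ge n$, take $u=(I-P)f_n$. Then $Xu=Eu$ and
\[
u^\top(N-x_nI)u=(Pf_n)^\top(N-x_nI)Pf_n\le\delta^2L .
\]
Hence $z_n\le x_n+\delta^2L/(1-\delta^2)\le x_n+\delta L$. In both cases
$\hat L\ge(1-8\delta)L$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rel}]
Implied constants depend only on $c_0$. Let $\mu$ be the mean of
$x_1,\ldots,x_p$. Their variance is at most $(x_1-x_p)(\mu-x_p)$, so (R) gives
$\mu-x_p\ge c_0(x_1-x_p)$. Hence $\mu\ge c_0x_1$ and $x_1-\mu\le(1-c_0)L$.

If $d\ge n$, \eqref{e:abel} gives $V^\top NV\succeq(\mu-\delta L)I$. With
\eqref{e:basic} and (S), this yields $\|Xv\|^2\ge\mu+(1-3\delta)\lambda^2$ for
unit $v\in\row(A)$. If $d<n$, the same argument applies to $X^\top$, using
$U^\top EE^\top U\succeq(\mu-\delta L)I$. For an upper bound on $z_r$, restrict
$X$ to the orthogonal complement of the first $r-1$ right singular vectors of $A$
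and use \eqref{e:basic}. Altogether,
\begin{equation}\label{e:zr}
(1-3\delta)\lambda^2-(1-c_0)L\le z_r-x_1\le\lambda^2+2\lambda\sqrt{2L}.
\end{equation}
Also $z_n\ge x_n-2L$, because $\|Xv\|\ge\|(I-UU^\top)Ev\|$ for all $v$. Since
$z_{r+1}\le x_1$, we get
\begin{equation}\label{e:range}
z_{r+1}-z_n\le3L,\quad\hat L\le3L,\quad x_+=x_1+O(\delta L),\quad x_+-x_-=O(L).
\end{equation}
For small $\delta$ it follows that $\Delta_j\ge c_0\lambda^2/2\ge c_0L/2$. With
$q_0=px_1/d\le L$, we obtain
\begin{equation}\label{e:om}
\omega_j^2\lesssim L^2/\Delta_j^2+q_0/\Delta_j\lesssim1 .
\end{equation}

Next, $\rho_j'=\rho_j^2/\Delta_j$, $1/\kappa\le\rho_j\le1$ and
$\Delta_j+[\rho_j]\le\kappa^2\Delta_j$. So \eqref{e:that} gives
\begin{equation}\label{e:cmp}
\kappa^{-4}W_j\le\tan^2\hat\theta_j\le\kappa^2W_j,\qquad
W_j=\var(\hat x_1,\ldots,\hat x_n)/\Delta_j^2+[1]/\Delta_j\le\omega_j^2 .
\end{equation}
By \eqref{e:weyl}, applied to $x-x_-$ and its square,
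\begin{equation}\label{e:mom}
[1]=\tr(N)/d+O(rL/d),\qquad
\var(\hat x_1,\ldots,\hat x_n)=\var(x_1,\ldots,x_n)+O(rL^2/n).
\end{equation}
Since $\tr(N)/d\ge c_0q_0$ and $rL/d\le\eps q_0$, we have $[1]\gtrsim q_0$. If
$L=q_0$, then \eqref{e:om} gives $\omega_j^2\lesssim q_0/\Delta_j\lesssim W_j$.
Otherwise $p=n$ and $L=x_1-x_n$, so (R) and \eqref{e:mom} give
$\var(\hat x_1,\ldots,\hat x_n)\gtrsim L^2$, and again $\omega_j^2\lesssim W_j$.
By \eqref{e:cmp}, $\tan\hat\theta_j$ is bounded and
$\omega_j\lesssim\sin\hat\theta_j$.

Let $S=\diag(\sin\hat\theta_j)$. Theorem~\ref{t:angle} now gives
$(1-Cr\eps)S^2\preceq G\preceq(1+Cr\eps)S^2$ for some $C=C(c_0)$. The eigenvalues
of $G$ are the $\sin^2\theta_{(j)}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gauss}]
With probability tending to one, the $p$ singular values of $E$ lie within
$2\sqrt p$ of $\sqrt{d\vee n}$~\cite{ds}. Then $x_1-x_p\le C\sqrt{nd}$ and
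$L\le C(n+\sqrt{nd})$. By the standard Wishart moment formulas, each of $\tr(N)$,
$\var(x_1,\ldots,x_p)$ and $\var(x_1,\ldots,x_n)$ equals $nd\{1+o_P(1)\}$. This
gives (R).

Under \eqref{e:tau} we have $L=o_P(\lambda^2)$, which gives (S). Choose
$\delta\to0$ with $\Pr(D\le\delta)\to1$. By \eqref{e:zr}--\eqref{e:om},
$\Delta_r/\lambda^2\to1$ and $\kappa\to1$ in probability. By \eqref{e:cmp} and
\eqref{e:mom},
\[
\tan^2\hat\theta_j=\{1+o_P(1)\}(nd/\Delta_j^2+n/\Delta_j).
\]
The maximum over $j\le r$ is $\{1+o_P(1)\}\tau^2$. Now apply
Corollary~\ref{c:rel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cone}]
The claim is trivial if one of the observable conditions fails. Otherwise
Lemma~\ref{l:enclose} and Theorem~\ref{t:angle} give
\begin{equation}\label{e:sand}
\diag(\chi_j)\preceq\tilde V^\top P\tilde V
\preceq\diag(\chi_j+24r\kappa^6\eps\omega_j^2).
\end{equation}
The left inequality gives the bound on $\cos^2\theta$. Put
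$Z=\tilde V\diag(\chi_j)^{-1/2}$, so that $Q=ZZ^\top$. All singular values of the
square matrix $V^\top Z$ are at least $1$. Hence $V^\top QV\succeq I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gamma}]
(i) Let $\vartheta_k=\arctan\tau_k$. Condition \eqref{e:conf} says that the unit
vector $(c,\sqrt{1-\|c\|^2})$ lies within angle $\vartheta_k$ of
$(v_k\cos\vartheta_k,\sin\vartheta_k)$. These caps lie in the closed upper
hemisphere. They meet exactly when
\[
v_1^\top v_2\cos\vartheta_1\cos\vartheta_2+\sin\vartheta_1\sin\vartheta_2
\ge\cos(\vartheta_1+\vartheta_2),
\]
that is, when $1-v_1^\top v_2\le2\tau_1\tau_2$. The quantity being maximized is
$(1-|v_1^\top v_2|)/2$, which gives the formula.

(ii) Let $u$ be a unit vector with $c=\|c\|u$. By the Cauchy--Schwarz inequality,
\eqref{e:conf} implies $(v_k^\top u)^2+t^2\ge1$. Thus $\gamma^*\le t^2$, and
clearly $\gamma^*\le1-1/K$. Conversely, let $s^2=t^2\wedge(1-1/K)$, and let the
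unit vectors $u_1,\ldots,u_K\perp u$ form a centered regular simplex. Then
$c=\sqrt{1-s^2}\,u$ and $v_k=c+su_k$ satisfy \eqref{e:conf}, and
$\|\sum_kv_kv_k^\top\|/K=\max\{1-s^2,s^2/(K-1)\}=1-s^2$.
\end{proof}

The last two proofs use the following fact. For $b\le1$ and $t\ge t_0>0$,
\begin{equation}\label{e:mono}
\psi\mapsto b\cos\psi+t\sin\psi\quad\text{is nondecreasing on }[0,\arctan t_0].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
(i) With probability at least $1-\alpha$, we have $D\le\delta$ in every block. If
(S) also holds, Corollary~\ref{c:cone} gives
$v^\top(\sum_kw_kQ_k)v\ge\|v\|^2$ for all $v\in J$ and all $w$. Hence
$\hat r_J\ge r_J$.

(ii) It remains to exclude $\hat r_J>r_J$. We work on events of probability
tending to one. By Corollary~\ref{c:rel} and \eqref{e:cmp}, in block $k$ the
$\omega_j$ are $O(\tau_k)$ and the $\chi_j$ are bounded away from zero. So
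$Q_k=Z_kZ_k^\top$, and \eqref{e:sand} and the definition of $\theta_k$ give
\[
\|P_kZ_k\|\le1+o(\tau_k^2),\qquad
\|(I-P_k)Z_k\|\le\|P_kZ_k\|\tan\theta_k .
\]
Let $\Pi_k$ be the projection onto the range of $(I-P_k)Z_k$, and $P_{\mathcal S}$
the projection onto $\mathcal S=\sum_k\row(A_k)$. The law of $\Pi_k$ is invariant
under orthogonal maps of $\row(A_k)^\perp$, and $\dim\mathcal S$ is bounded.
Therefore $\mathbb E\|\Pi_kP_{\mathcal S}\|_F^2=O(1/n)$, and
$\zeta=\max_k\|\Pi_kP_{\mathcal S}\|=o_P(1)$. Only marginal laws are used here.

Suppose that $\hat r_J>r_J$. Then for every $w$, the compression of
$\sum_kw_kQ_k$ to $J^\perp$ has an eigenvalue at least $1$. Apply the minimax
theorem to $\sum_kw_k\tr(Q_kR)$, with $R$ ranging over positive semidefinite
matrices of trace one on $J^\perp$. Writing the optimal $R$ as $YY^\top$, we get
\[
P_JY=0,\qquad\|Y\|_F=1,\qquad\|Z_k^\top Y\|_F\ge1\quad\text{for all }k.
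\]
Put $C=P_{\mathcal S}Y$, $s=(1-\|C\|_F^2)^{1/2}$ and
$m_k=\|P_kC\|_F=\|P_kY\|_F$. Since $\Pi_kC=\Pi_kP_{\mathcal S}(I-P_k)C$, we have
$\|\Pi_kY\|_F\le s+\zeta\sqrt{2(1-m_k)}$. Consequently
\[
1\le\|Z_k^\top Y\|_F\le\{1+o(\tau_k^2)\}
\big\{m_k+s\tan\theta_k+\zeta\sqrt{2(1-m_k)}\tan\theta_k\big\}.
\]
The last term in the braces is at most $\zeta(1-m_k+\tan^2\theta_k)$.
Rearranging gives
\[
m_k+(1+\eta/2)\tau_ks\ge1-o(\tau_k^2)\quad\text{for all }k.
\]
By \eqref{e:mono}, we may shrink $C$ by a scalar, updating $m_k$ and $s$, so that
these inequalities persist and $s\ge\sin(\arctan\min_k\tau_k)$. As $\tau$ is
balanced, we then have $s\gtrsim\tau_k$. Hence eventually
\[
m_k+(1+\eta)\tau_ks\ge1\quad\text{for all }k.
\]

Regard matrices as vectors under the Frobenius inner product, and let
$v_k=P_kC/m_k$. If $m_k=0$, let $v_k$ instead be a new unit vector orthogonal to
everything else. The inner product of $v_k$ with $C$ is $m_k$, so the $v_k$ are
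$(1+\eta)\tau$-confusable. When $m_k>0$ we have $v_k=(P_k-P_J)v_k$, because
$P_JC=0$. The squared inner product of $v_k$ with any matrix $F$ is therefore at
most $\|(P_k-P_J)F\|_F^2$. Summing over $k$ gives
$\|\sum_kv_kv_k^\top\|\le K(1-\gamma)$. Thus
$\gamma\le\gamma^*\{(1+\eta)\tau\}$, contrary to assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We construct two mixtures of models, with $r_J=0$ and $r_J=1$, under which the
laws of the observations are at total variation distance $o(1)$.

\emph{Reduction of a block to one direction.} Consider $X=av^\top+E$, where $v$
is a unit vector and $a$ is random and independent of $E$. We choose the law of
$a$, a random element $T$ and a random unit vector $y$, at angle $\vartheta$ from
$v$, with three properties.
\begin{itemize}
\item[(P1)] The law of $(a,T,\vartheta)$ does not depend on $v$. Given this
triple, $y$ is uniform among the unit vectors at angle $\vartheta$ from $v$.
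\item[(P2)] Given $(T,y)$, the law of what the estimator observes does not depend
on $v$.
\item[(P3)] $\tan\vartheta/\tau\to1$ in probability.
\end{itemize}

In case (a), let $a$ be uniform on the sphere of the prescribed radius. Let $T$
be the singular values of $X$, and let $y=\tilde v_1$ with $y^\top v\ge0$, ties
being resolved uniformly. Right invariance of $E$ gives (P1). The law of $X$ is
left invariant, so given $(T,y)$ the vector $Xy$ is uniform on the sphere of
radius $\sqrt{z_1}$. As $\tilde A=Xyy^\top$, this gives (P2). Property (P3) is
assumed.

In case (b), let $a\sim\mathcal N(0,\mu^2I/d)$ with $\mu=\lambda(1+d^{-1/4})$.
Then $\|a\|/\lambda\to1$ in probability and $\Pr(\|a\|\ge\lambda)\to1$. The
density of $X$ depends on $v$ only through the factor $\exp(\beta\|Xv\|^2/2)$,
where $\beta=\mu^2/(\mu^2+d)$. We linearize it with a Gaussian auxiliary
variable, as in the Hubbard--Stratonovich transformation. Let
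$M=\beta(X^\top X-z_nI)$ and $u=M^{1/2}v+g$, with $g$ an independent standard
normal vector. Since $\beta\|Xv\|^2-v^\top Mv=\beta z_n$, the joint density of
$(X,u)$ depends on $v$ only through $\exp(v^\top b)$, where
\[
b=M^{1/2}u=Mv+M^{1/2}g .
\]
Thus $b$ is sufficient, and $T=\|b\|$, $y=b/\|b\|$ satisfy (P2). Rotation
equivariance gives (P1).

For (P3), let $m_1\ge m_2$ be the two largest eigenvalues of $M$. By
\eqref{e:zr}, \eqref{e:range} and $L=o_P(\lambda^2)$,
\[
m_1=\{1+o_P(1)\}\beta\lambda^2=\{1+o_P(1)\}\,n/\tau^2,\qquad m_2=o_P(m_1).
\]
By Corollary~\ref{c:gauss}, $\theta=\{1+o_P(1)\}\tau$. Choose the sign of
$\tilde v_1$ so that $\tilde v_1^\top v\ge0$. The component of $b$ along
$\tilde v_1$ is $m_1\{1+o_P(1)\}$. The orthogonal component has norm at most
$m_2\sin\theta+\sqrt{m_2}\|g\|=o_P(m_1\tau)$. Hence $\vartheta=\theta+o_P(\tau)$.

\emph{Coupling of the directions.} Draw the triples $(a_k,T_k,\vartheta_k)$
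independently across blocks. Choose $v_1,\ldots,v_K,c\in\mathbb R^n$ attaining
$\gamma^*\{(1-\eta)\tau\}$, and let $s=(1-\|c\|^2)^{1/2}$. Then
\begin{equation}\label{e:slack}
0\le1-v_k^\top c\le(1-\eta)\tau_ks,
\end{equation}
and by \eqref{e:mono} we may assume $s\gtrsim\tau_k$. Let $\mathcal S$ be the
span of $v_1,\ldots,v_K,c$. Using fresh randomness, let $h_k$ be the projection
onto $\mathcal S$ of a uniform unit vector in $v_k^\perp$, so that
$\|h_k\|=o_P(1)$. Let $(e,e')$ be an independent uniform orthonormal pair in
$\mathcal S^\perp$. Put
\[
t_k=\frac{(1-v_k^\top c)\cot\vartheta_k-h_k^\top c}{s\sqrt{1-\|h_k\|^2}} .
\]
By \eqref{e:slack},
$|h_k^\top c|=|h_k^\top(c-v_k)|\le\|h_k\|\sqrt{2\tau_ks}=o_P(s)$. With (P3), this
gives $|t_k|\le1-\eta+o_P(1)$. So the event $\mathcal G$ that all $t_k$ are
defined and lie in $[-1,1]$ has probability tending to one. Off $\mathcal G$,
reset all $t_k$ to $0$. Define $v^*=c+se$ and
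\[
y_k=v_k\cos\vartheta_k+\Big\{h_k+\sqrt{1-\|h_k\|^2}\,
\big(t_ke+\sqrt{1-t_k^2}\,e'\big)\Big\}\sin\vartheta_k .
\]
Given the triples and all the $h_l$, the vector $t_ke+\sqrt{1-t_k^2}\,e'$ is
uniform on the sphere of $\mathcal S^\perp$. So given the triples, $y_k$ is
uniform at angle $\vartheta_k$ from $v_k$. On $\mathcal G$, the choice of $t_k$
also gives $y_k^\top v^*=\cos\vartheta_k$. Let $y_k^*=y_k$ on $\mathcal G$, and
$y_k^*=v^*\cos\vartheta_k+e'\sin\vartheta_k$ otherwise.

Finally, apply one independent Haar orthogonal matrix to all of $v_k$, $v^*$,
$y_k$ and $y_k^*$, keeping the notation. Now $v^*$ is independent of the triples.
Given $v^*$ and the triples, each $y_k^*$ is uniform at angle $\vartheta_k$ from
$v^*$.

\emph{The two mixtures.} In the first, set $A_k=a_kv_k^\top$. Draw the $X_k$
conditionally independently, each from the single-block conditional law given
$(v,a,T,y)=(v_k,a_k,T_k,y_k)$. In the second, do the same with $v^*$ and $y_k^*$.
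By (P1) and the coupling, in either mixture each $X_k-A_k$ has the prescribed
noise law conditionally on all the signals. The first mixture has $r_J=0$ and
$\gamma=\gamma^*\{(1-\eta)\tau\}$. The second has $r_J=1$ and $\gamma=1-1/K$.
Both therefore give mass $1-o(1)$ to $\mathcal M$.

The coupling used the triples only through the angles. So, given all the vectors
of the coupling and the $T_k$, the $a_k$ are independent and have their
single-block conditional laws. By (P2), the observations are then generated by
one and the same Markov kernel, from $(T_k,y_k)_k$ in the first mixture and from
$(T_k,y_k^*)_k$ in the second. Their laws are at total variation distance at most
$\Pr(\mathcal G^c)=o(1)$. Hence the two error probabilities of any estimator sum
to at least $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bai} Z.D. Bai, B.Q. Miao, G.M. Pan, On asymptotics of eigenvectors of
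large sample covariance matrix, Ann. Probab. 35 (2007) 1532--1572.

\bibitem{bgn} F. Benaych-Georges, R.R. Nadakuditi, The singular values and
vectors of low rank perturbations of large rectangular random matrices,
J. Multivariate Anal. 111 (2012) 120--135.

\bibitem{bernstein} A. Bernstein, L.R. Goldberg, N. Gunther, A.N. Kercheval,
T. Lan, Y. Lin, D. Yao, Principal component error in high-dimensional factor
models, arXiv:2609.20550 (2026).

\bibitem{cai} T.T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular
subspaces with applications to high-dimensional statistics, Ann. Statist. 46
(2018) 60--89.

\bibitem{ds} K.R. Davidson, S.J. Szarek, Local operator theory, random matrices
and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol.~I,
North-Holland, 2001, pp.~317--366.

\bibitem{feng} Q. Feng, M. Jiang, J. Hannig, J.S. Marron, Angle-based joint and
individual variation explained, J. Multivariate Anal. 166 (2018) 241--265;
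arXiv:1704.02060.

\bibitem{kim} K. Kim, S. Jung, Testing and segmentation of joint and individual
components in integrative multi-source factor models, arXiv:2610.01313 (2026).

\bibitem{li} J. Li, Z. Lyu, Spectral joint subspace estimation for heterogeneous
multi-view data: geometry and reweighting, arXiv:2512.02866 (2025).

\bibitem{lock} E.F. Lock, K.A. Hoadley, J.S. Marron, A.B. Nobel, Joint and
individual variation explained (JIVE) for integrated analysis of multiple data
types, Ann. Appl. Stat. 7 (2013) 523--542.

\bibitem{opt} R.R. Nadakuditi, OptShrink: an algorithm for improved low-rank
signal matrix denoising by optimal, data-driven singular value shrinkage,
IEEE Trans. Inform. Theory 60 (2014) 3002--3018.

\bibitem{divas} J. Prothero et al., Data integration via analysis of subspaces
(DIVAS), TEST (2024); arXiv:2212.00703.

\bibitem{serg} R. Sergazinov, A. Taeb, I. Gaynanova, A spectral method for
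multi-view subspace learning using the product of projections,
arXiv:2410.19125 (2024).

\bibitem{shmalo} Y. Shmalo, Mesoscopic rectangular spikes under subspace local
laws: outlier values and singular subspaces, arXiv:2608.19594 (2026).

\bibitem{song} X. Song, Y. Yang, C. Ma, Bias-corrected subspace intersection:
minimax-optimal shared subspace estimation in multi-view data,
arXiv:2609.05617 (2026).

\bibitem{wedin} P.-\AA. Wedin, Perturbation bounds in connection with singular
value decomposition, BIT 12 (1972) 99--111.

\bibitem{xia} D. Xia, Normal approximation and confidence region of singular
subspaces, Electron. J. Stat. 15 (2021); arXiv:1901.00304.

\bibitem{yang} Y. Yang, C. Ma, Estimating shared subspace with AJIVE: the power
and limitation of multiple data matrices, arXiv:2501.09336 (2025).

\end{thebibliography}
\end{document}
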